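# Pursuing the Nuisance Parameters Can Make Negative Interference Permanent

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian active learner who wants to know a target parameter usually has to reckon with nuisance parameters too. Sloman et al. (2024) showed that these can push the posterior away from the true target, an effect they named *negative interference*, and proposed spending part of the budget on learning the nuisance. We ask whether the damage can last forever when the target is identifiable and the truth lies in the support of the prior. In linear models with a Gaussian process nuisance it can, and pursuing the nuisance can itself be the cause. For every universal kernel and a dense set of regressors, arbitrarily small nuisances make any learner who gives a fixed positive weight to nuisance information converge almost surely to a wrong value. This includes the standard expected information gain. By contrast, the learner who seeks only target information is consistent in every identifiable model of this kind. We locate the boundary between the two behaviors. A switching schedule is safe exactly when the target keeps a positive share of the budget. For Matérn priors in dimension $d$, we find the critical decay rate of the weight, and show that a fixed weight is safe exactly above smoothness $d/2$.

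## 1 INTRODUCTION

In sequential optimal experimental design (sOED), a learner picks each experiment for the information it is expected to deliver. Often only a *target* parameter matters, such as a treatment effect, while the outcomes also depend on *nuisance* parameters, such as a baseline response. In regular finite-dimensional models, maximizing information about all parameters is consistent (Paninski, 2005).

Sloman et al. (2024) showed that a mistaken nuisance prior can move the posterior away from the true target. Their Theorem 4.8 gives conditions under which the loss is unbounded. It does so by sending a parameter of the nuisance distribution to infinity, so longer horizons call for more extreme truths. They conclude that learning the nuisance is an auxiliary objective, and they discuss two ways to pursue it. One alternates between target and nuisance information. The other adds them, which gives the usual expected information gain (EIG) and the total entropy criterion of Borth (1975).

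We determine how far their negative result extends in their linear model once the nuisance is an unknown function. We show that:

(i) One fixed, arbitrarily small nuisance can make the learner who *adds* the two objectives converge to a wrong value, at the fastest rate possible (Theorem 4.6).

(ii) This never happens to the naive learner who ignores the auxiliary objective, nor to one who *alternates* while keeping a positive share of steps for the target (Theorem 4.2).

(iii) The boundary between these cases is sharp in the share of steps and, for Matérn priors, in the weight and the smoothness (Theorems 4.8 and 4.9).

In all our counterexamples, an action that measures the target free of any nuisance is available at every step.

## 2 PRELIMINARIES

**Notation.** Sets are written in script capitals, and $\|\cdot\|_\infty$ is the supremum norm. We write $u_t\gg v_t$ for $u_t/v_t\to\infty$. After actions $x_1,\dots,x_t$, a function is identified with its vector of values at those actions whenever it appears in a matrix expression.

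**Formulation.** Actions lie in a compact metric space $\mathscr X$, and outcomes follow

$$y_t=\theta\,g(x_t)+\psi(x_t)+\varepsilon_t,\qquad \varepsilon_t\overset{\text{iid}}{\sim}\mathcal N(0,1).$$

The regressor $g$ is known and continuous. Under the learner's prior, the target $\theta\sim\mathcal N(0,1)$ and the nuisance $\psi\sim\mathrm{GP}(0,k)$ are independent. The kernel $k$ is continuous, and $\kappa=\max_x k(x,x)$. Finite-rank kernels give the linear models of Sloman et al.

Let $\mathscr H$ be the reproducing kernel Hilbert space of $k$, and let $\mathscr S$ be its closure in $\|\cdot\|_\infty$. When the process has continuous paths, $\mathscr S$ is the support of the nuisance prior (van der Vaart and van Zanten, 2008). A *data-generating process* (DGP) is a fixed pair $(\theta^\star,\psi^\star)\in\mathbb R\times\mathscr S$. We assume the following throughout.

**Assumption 2.1 (Identifiability).** $\Delta:=\inf_{f\in\mathscr S}\|g-f\|_\infty>0$.

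*Remark.* If $\Delta=0$, then $g\in\mathscr S$, and no experiment separates $(\theta,\psi)$ from $(\theta+1,\psi-g)$.

Let $K_t$ be the Gram matrix of the first $t$ actions and $k_t(x)=(k(x_i,x))_{i\le t}$. Define

$$\langle f,f'\rangle_t=f^\top(I+K_t)^{-1}f',\qquad \hat f_t(x)=k_t(x)^\top(I+K_t)^{-1}f,$$

$$\sigma_t^2(x)=k(x,x)-k_t(x)^\top(I+K_t)^{-1}k_t(x),\qquad \ell_t=\max_x\sigma_t^2(x).$$

The posterior of the target is $\mathcal N(m_t,1/J_t)$, where $J_t=1+\|g\|_t^2$ and $m_t=\langle g,y\rangle_t/J_t$.

**Sequential optimal experimental design.** Sloman et al. define the expected target information gain (ETIG), which is the information an outcome carries about $\theta$. Their expected likelihood information gain (ELIG) is the information it carries about $\psi$ given $\theta$. In our model,

$$\mathrm{ETIG}_t(x)=\tfrac12\log\Big(1+\frac{a_t(x)}{J_t}\Big),\qquad \mathrm{ELIG}_t(x)=\tfrac12\log\big(1+\sigma_t^2(x)\big),$$

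where $a_t=(g-\hat g_t)^2/(1+\sigma_t^2)$.

**Definition 2.2 (Policies).** The *weighted learner* with fixed weights $\lambda_t\ge0$ chooses $x_{t+1}$ to maximize $\mathrm{ETIG}_t+\lambda_t\mathrm{ELIG}_t$. The case $\lambda_t\equiv0$ is the *naive learner*, and $\lambda_t\equiv1$ is the *EIG learner*. A *switching learner* maximizes the ETIG on a fixed set of steps and the ELIG on the others.

Neither gain depends on past outcomes. We break ties by any deterministic rule that also ignores them, so these learners have nonrandom designs. A general *policy* may use past outcomes and independent randomness. We write $n_t$ for the number of the first $t$ steps that maximize the ETIG.

**Negative interference.** The cumulative target information gain is

$$R_t=\mathbb E\left[\log\frac{p(\theta^\star\mid x_{1:t},y_{1:t})}{p(\theta^\star)}\right],$$

with the expectation taken under the DGP. It is the expected sum of the one-step gains $r^\star$ of Sloman et al., and negative values signal negative interference.

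**Definition 2.3 (Consistency and permanent interference).** A learner is *consistent* at a DGP if the posterior of $\theta$ converges almost surely to the point mass at $\theta^\star$. The learner suffers *permanent interference* if it converges almost surely to the point mass at some $\theta'\ne\theta^\star$.

## 3 RELATED WORK

**Failures of information-based design.** Greedy information gain can waste many experiments (Golovin et al., 2010). Bickford Smith et al. (2023) give a Gaussian process example in which information about the parameters diverges while information about a prediction vanishes. In these examples the learner fails to learn, whereas ours becomes certain of a falsehood.

Fudenberg et al. (2017) study active learners whose prior excludes the truth, while our DGPs lie in its support. Yarotsky (2013) shows that expected improvement with a Gaussian kernel can miss the optimum of a noiseless objective. We know of no earlier result in which maximizing the EIG leads to a wrong value of an identifiable target for every universal kernel.

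**Targeted design.** Horii (2022) proposes target information gain for a partially linear model. Hübotter et al. (2024) bound the posterior variance of targeted rules under submodularity, with error guarantees for truths in $\mathscr H$. Mussmann (2026) bounds the approximation ratio of greedy design for the Bayes risk. Our bound on the naive learner's posterior variance is an elementary relative of these results. Our concern is the bias at truths outside $\mathscr H$.

**Inference in the presence of nuisance parameters.** Infinite-dimensional nuisance priors can cause inconsistency under i.i.d. sampling (Diaconis and Freedman, 1986). In spatial statistics, generalized least squares is known to be governed by the rough part of the covariate (Paciorek, 2010; Bolin and Wallin, 2024; Datta and Stein, 2025). It is consistent under continuous confounding when the covariate has non-spatial variation (Gilbert et al., 2023).

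We borrow this source of bias. In those works the sampling scheme is given. Our task is to show that an optimizing learner selects the confounded data, even though unconfounded data are on offer.

**Tools.** Our Cauchy–Schwarz bound on the bias is familiar from misspecified bandits (Lattimore et al., 2020). The noise bound uses a mixture martingale, as in Abbasi-Yadkori et al. (2011). Proposition 4.3 adapts the information consistency argument of Seeger et al. (2008). We use the uniform boundedness principle as Vazquez and Bect (2009) do for kriging.

## 4 ANALYZING PERMANENT INTERFERENCE

We address three questions. Which learners are immune to permanent interference (Theorem 4.2)? How badly can the others fail (Theorem 4.6)? How much attention can the auxiliary objective safely receive (Theorems 4.8 and 4.9)? All proofs are in Appendix A.

The answers depend on three quantities:

$$\gamma_t=\max_{x_{1:t}}\tfrac12\log\det(I+K_t),\qquad D_t=t\min_{x_{1:t}}\ell_t,$$

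$$A_t=\inf_{\phi\in\mathscr H}\big\{\|\phi\|_{\mathscr H}^2+t\|\psi^\star-\phi\|_\infty^2\big\}.$$

Here $\gamma_t$ is the maximal nuisance information (Srinivas et al., 2010), and $D_t$ is an effective number of nuisance parameters. The quantity $A_t$ measures how poorly the prior fits the true nuisance.

**Proposition 4.1 (Decomposition of the error).** *Both $\gamma_t$ and $A_t$ are $o(t)$. Put $B_t(\psi)=\langle g,\psi\rangle_t/J_t$. Under any policy, $m_t-\theta^\star=B_t(\psi^\star)+\xi_t$, where*

$$B_t(\psi^\star)^2\le\frac{A_t}{J_t},\qquad \xi_t^2=O\Big(\frac{\gamma_t+\log t}{J_t}\Big)\ \text{ almost surely.}$$

*For a nonrandom design, $\xi_t^2=O(\log t/J_t)$ almost surely, and $\mathbb E\xi_t^2\le(1+\theta^{\star2})/J_t$.*

**Conditions for consistency.** By Proposition 4.1, a learner whose precision $J_t$ grows linearly is consistent at every DGP. Attention to the target secures this growth.

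**Theorem 4.2 (Safe learners).** *In every model, each of the following is consistent at every DGP:*

*(a) any policy with $\liminf_t n_t/t>0$ almost surely, whatever it does on its other steps;*

*(b) any weighted learner with $\sup_t\lambda_t\gamma_t<\infty$.*

Part (a) covers the naive learner. It also covers the $\epsilon$-greedy alternation suggested by Sloman et al., for any fixed $\epsilon\in(0,1)$.

**Extent of negative interference.** No learner can lose target information at a linear rate.

**Proposition 4.3 (Lower bound on $R_t$).** *For every policy and DGP, $R_t\ge-\gamma_t-A_t/2=-o(t)$.*

To show that this cannot be improved, we use models in which the target is as easy to identify as one could wish.

**Definition 4.4 (Clean-action model).** The action set consists of a compact set $\mathscr Z$ and an isolated *clean action* $x_\circ$, with $k(x_\circ,\cdot)=0$. The regressor is $g(x_\circ)=b>0$ and $g=h$ on $\mathscr Z$. Functions on $\mathscr Z$, including $h$, are extended by zero at $x_\circ$.

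The clean action returns $b\theta^\star$ plus noise, so Assumption 2.1 holds.

**Assumption 4.5 (Universal kernel).** $\mathscr Z=[0,1]^d$, and $\mathscr H$ is dense in $C(\mathscr Z)$.

*Remark.* This says that the prior rules out no continuous nuisance. It holds for all Matérn and squared exponential kernels. It implies $D_t\to\infty$ (Appendix A.5).

**Theorem 4.6 (Permanent interference).** *Let $k$ satisfy Assumption 4.5, and let $b=1$. Let $(\lambda_t)$ be bounded and positive with $\lambda_tD_t\to\infty$, for example $\lambda_t\equiv1$. Let $\omega_t>0$ tend to zero. Then a dense set of regressors $h\in C(\mathscr Z)$ has the following property.*

*Take any $\mu>0$ and any policy that, for every $t$, follows the weighted rule with weights $(\mu\lambda_i)$ on all but at most $\omega_tt$ of its first $t$ steps. Take any $\theta^\star$, and any $\psi^\star=ch+f$ with $c\ne0$ and $f\in\mathscr H$. Then:*

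*(a) the weighted steps select the clean action only finitely often;*

*(b) the posterior converges almost surely to the point mass at $\theta^\star+c$;*

*(c) $R_t/(\omega_tt)\to-\infty$.*

With $\lambda_t\equiv1$, a single regressor defeats every fixed positive weight. The set $ch+\mathscr H$ is dense in $\mathscr S$, so any limiting error $c$ is produced by nuisances arbitrarily close to zero. Since $\omega_t$ may vanish arbitrarily slowly, part (c) matches Proposition 4.3.

The exceptional steps are unrestricted. They may all be spent on the clean action. Their sample mean is then a consistent estimator, provided there are infinitely many, and the posterior still goes wrong.

The mechanism is as follows. The learner believes that the nuisance is unlikely to imitate the fine structure of $h$. Actions chosen for their ELIG therefore seem to yield target information as a by-product. This apparent information shrinks the posterior variance until the clean action no longer looks worth a step.

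The failure is not confined to nuisances aligned with $h$, and it is not caused by myopia.

**Proposition 4.7 (Generic nuisances and optimal planning).** *Fix $\lambda>0$, and take $h$ from the construction in Theorem 4.6 for constant weights.*

*(a) For the weighted learner with weight $\lambda$, there is a dense $G_\delta$ set of $\psi^\star\in\mathscr S$ on which $\limsup_t|m_t|=\infty$ almost surely.*

*(b) For each horizon $t$, let the design maximize $\mathrm I(\theta;y_{1:t})+\lambda\,\mathrm I(\psi;y_{1:t}\mid\theta)$. For large $t$ it contains no clean action. If $\psi^\star=ch+f$ with $f\in\mathscr H$, then $m_t\to\theta^\star+c$ in probability and $J_t\to\infty$.*

**The active learner's dilemma.** The next result shows that condition (a) of Theorem 4.2 cannot be relaxed.

**Theorem 4.8 (Safe switching schedules).** *A switching learner is consistent at every DGP of every model if and only if the steps scheduled for the ETIG have positive lower density. If they have density zero, the learner suffers permanent interference in some clean-action model.*

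For Matérn priors, condition (b) is sharp too, and we can say how rough a harmful nuisance must be. Call a function on $[0,1]^d$ *$\beta$-smooth* if it equals $\sum_{j\ge0}p_j$, where $p_j$ is a trigonometric polynomial of period $2$ and degree at most $2^j$, with $\sup_{\mathbb R^d}|p_j|=O(2^{-j\beta})$. This is the Hölder–Zygmund class. For non-integer $\beta$ it is the Hölder class $C^\beta$.

**Theorem 4.9 (Thresholds for Matérn priors).** *Consider clean-action models on $\mathscr Z=[0,1]^d$ in which $\mathscr H$ is norm-equivalent to the Sobolev space $H^s$, with $s>d/2$. This holds for the Matérn kernel of order $s-d/2$ (Wendland, 2005).*

*(a) If $\lambda_t=O(t^{-d/2s})$, the weighted learner is consistent for all $b$, $h$ and DGPs. If $(\lambda_t)$ is bounded and positive with $\lambda_t\gg t^{-d/2s}$, the conclusion of Theorem 4.6 holds.*

*(b) Fix a constant weight $\lambda>0$. If $\psi^\star$ is $\beta$-smooth with $\beta>d/2$, the learner is consistent for all $b$ and $h$. If $0<\beta\le d/2$, there are $b>0$ and a $\beta$-smooth $h$ such that $\psi^\star=h$ causes permanent interference. For $\beta<d/2$, one such $h$ works for every $b$ and $\lambda$.*

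A fixed weight on the auxiliary objective thus costs exactly $d/2$ derivatives, however smooth the prior is. The naive learner needs only continuity. In dimension three, continuously differentiable regressors and nuisances already defeat the EIG learner.

## 5 ILLUSTRATING THE PROBLEM

**Illustrative setting.** One model can be solved by hand. Let $\mathscr Z=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers, and let $b=1$. Under the prior, the $\psi(i)$ are independent $\mathcal N(0,1/i)$, so $\mathscr S$ is the space of null sequences. Let $h$ be nonincreasing, at most $1/2$, and tend to zero.

After $\nu_i$ visits to action $i$, we have $\sigma_t^2(i)=1/(i+\nu_i)$ and $a_t(i)\le h(i)^2<1=a_t(x_\circ)$. So ETIG steps select $x_\circ$, and ELIG steps minimize $i+\nu_i$. After $\binom M2$ ELIG steps, $\nu_i=(M-i)_+$, $\ell_t=1/M$, and

$$\|h\|_t^2=\sum_i h(i)^2\frac{i\,\nu_i}{i+\nu_i}=\sum_{i<M}h(i)^2\,\frac{i(M-i)}M\ \ge\ h(M)^2\,\frac{M^2-1}6.\tag{1}$$

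**Learning the nuisance increases the bias.** Let $\theta^\star=0$ and $\psi^\star=h$, with $h(i)=0.2$ for $i\le181$. The learner takes 24 ETIG steps and then turns to the ELIG. Equation (1) gives the following values.

| ELIG steps | Largest nuisance variance $\ell_t$ | Bias of $m_t$ | Posterior s.d. of $\theta$ |
|---|---|---|---|
| 0 | 1 | 0 | 0.200 |
| 300 | 1/25 | 0.143 | 0.185 |
| 1,830 | 1/61 | 0.498 | 0.142 |
| 16,290 | 1/181 | 0.897 | 0.064 |

By the learner's own account, both objectives are being met. Yet a nuisance that never exceeds $0.2$ has produced an error of about $0.9$, or fourteen posterior standard deviations.

**Following the larger gain.** A natural switching criterion takes an ETIG step whenever the best ETIG is at least the best ELIG. Here this means $J_t\le M$, where $\ell_t=1/M$. Each clean action raises $J_t$ by one, so $M\to\infty$.

Take $h(i)=i^{-1/4}/2$. Then (1) gives $J_t>M$ for large $M$, and the clean action is abandoned. From then on $J_t$ grows at least like $t^{3/4}$. By Lemma A.1, $\psi^\star=h$ causes permanent interference.

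## 6 CONCLUSION

With a Gaussian process nuisance, negative interference can be permanent, and whether it is depends on how the learner resolves the dilemma of Sloman et al. Reserving a fixed share of steps for the target always prevents it. Adding the two information gains with a fixed weight fails to prevent it under every universal kernel.

The analysis has limits. By Doob's martingale argument, the harmful DGPs form a set of prior probability zero, although they are dense and inconsistency is topologically generic. Theorem 4.2 guarantees consistency, but does not claim that $R_t\ge0$ or that credible intervals are calibrated. Finally, we assume Gaussian noise and a fixed kernel. We do not know whether a hyperprior on the kernel can rescue the EIG learner, or whether it preserves the naive learner's immunity.

---

# Supplementary Material

## A PROOFS OF MATHEMATICAL RESULTS

### A.1 DEFINITIONS AND IDENTITIES

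Put $G=\|g\|_\infty$, $\delta=\Delta^2/(1+\kappa)$ and $\varrho(x,x')=\|k(x,\cdot)-k(x',\cdot)\|_{\mathscr H}$. We use three standard identities of ridge regression and block matrix inversion.

First, the minimum below is attained at $\hat f_t$:

$$\|f\|_t^2=\min_{\phi\in\mathscr H}\Big\{\|\phi\|_{\mathscr H}^2+\sum_{i\le t}(f_i-\phi(x_i))^2\Big\}.\tag{2}$$

In particular, $J_t\le1+G^2t$ and $\|\hat g_t\|_{\mathscr H}\le G\sqrt t$. Second,

$$J_{t+1}=J_t+a_t(x_{t+1}),\qquad \det(I+K_{t+1})=\big(1+\sigma_t^2(x_{t+1})\big)\det(I+K_t).\tag{3}$$

So the ETIGs of the chosen actions sum to $\frac12\log J_t$, and their ELIGs sum to $\frac12\log\det(I+K_t)\le\gamma_t$. Third,

$$\sigma_t(x)=\sup\Big\{|\phi(x)|:\ \|\phi\|_{\mathscr H}^2+\sum_{i\le t}\phi(x_i)^2\le1\Big\}.\tag{4}$$

Thus $\sigma_t\le\sqrt\kappa$ is nonincreasing in $t$, and $|\sigma_t(x)-\sigma_t(x')|\le\varrho(x,x')$.

Since $\hat g_t\in\mathscr H$, Assumption 2.1 gives $\|g-\hat g_t\|_\infty\ge\Delta$. With $\log(1+u)\ge u/(1+u)$, this yields

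$$\max_xa_t\ge\delta,\qquad \max_x\mathrm{ETIG}_t\ge\frac{\delta}{2(1+\delta)J_t},\qquad \max_x\mathrm{ELIG}_t\ge\frac{\ell_t}{2(1+\kappa)}.\tag{5}$$

### A.2 PROOF OF PROPOSITION 4.1

For each $\phi\in\mathscr H$, $\limsup_tA_t/t\le\|\psi^\star-\phi\|_\infty^2$. Since $\psi^\star\in\mathscr S$, we get $A_t=o(t)$.

Next, partition $\mathscr X$ into $N$ cells of $\varrho$-diameter at most $\epsilon$. If $j\ge1$ past actions lie in the cell of $x$, then (4) gives $\sigma_t(x)\le\epsilon+j^{-1/2}$. By (3), $2\gamma_t\le2\epsilon^2t+N(\kappa+2+2\log t)$. Hence $\gamma_t=o(t)$.

Substituting $y=\theta^\star g+\psi^\star+\varepsilon$ into $m_t$ gives the decomposition, with

$$\xi_t=\big(\langle g,\varepsilon\rangle_t-\theta^\star\big)/J_t.$$

By Cauchy–Schwarz and (2), $B_t(\psi^\star)^2\le\|\psi^\star\|_t^2/J_t\le A_t/J_t$.

Let $W_t$ be the ratio of the $\mathcal N(0,I+K_t+gg^\top)$ density to the $\mathcal N(0,I)$ density, evaluated at $\varepsilon_{1:t}$. Given the past and $x_{t+1}$, the factor $W_{t+1}/W_t$ is a probability density in $\varepsilon_{t+1}$ divided by the standard normal density. So $W_t$ is a nonnegative martingale, and it is almost surely bounded. By the Sherman–Morrison formula and the matrix determinant lemma,

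$$2\log W_t=|\varepsilon|^2-\|\varepsilon\|_t^2+\frac{\langle g,\varepsilon\rangle_t^2}{J_t}-\log J_t-\log\det(I+K_t).$$

Since $\|\varepsilon\|_t\le|\varepsilon|$, we obtain $\langle g,\varepsilon\rangle_t^2/J_t\le2\log W_t+\log J_t+2\gamma_t$. This proves the general bound on $\xi_t$.

For a nonrandom design, $\langle g,\varepsilon\rangle_t$ is a centered Gaussian with variance $|(I+K_t)^{-1}g|^2\le J_t$. This gives the moment bound, and the Borel–Cantelli lemma gives the almost sure one. ∎

### A.3 PROOF OF THEOREM 4.2

By Proposition 4.1, it suffices to show that $\liminf_tJ_t/t>0$.

(a) By (3) and (5), $J_t\ge1+\delta n_t$.

(b) Suppose $\lambda_t\gamma_t\le C$. The sequence $\gamma_t$ is nondecreasing, and $\gamma_{2t}\le2\gamma_t$ by Fischer's determinant inequality. Therefore

$$\sum_{t\le i<2t}\lambda_i\,\mathrm{ELIG}_i(x_{i+1})\le2C.$$

The acquisition value of each chosen action is at least the largest ETIG. Summing over $t\le i<2t$ and using (5),

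$$\tfrac12\log\frac{J_{2t}}{J_t}+2C\ge\frac{t\delta}{2(1+\delta)J_{2t}}.$$

So either $J_{2t}/(2t)\ge J_t/t$, or $J_{2t}/(2t)\ge\delta/[2(1+\delta)(\log2+4C)]$. By induction, $J_t/t$ is bounded away from zero along powers of two. Monotonicity of $J_t$ extends this to all $t$. ∎

### A.4 PROOF OF PROPOSITION 4.3

Let $Q$, $P$ and $P_{\theta^\star}$ be the laws of the first $t$ steps under the DGP, the prior, and the prior given $\theta^\star$. The policy cancels from their likelihood ratios. As in Proposition 4.1 of Sloman et al.,

$$R_t=\mathrm{D_{KL}}(Q\,\|\,P)-\mathrm{D_{KL}}(Q\,\|\,P_{\theta^\star})\ge-\mathrm{D_{KL}}(Q\,\|\,P_{\theta^\star}).$$

For any $\phi\in\mathscr H$, (2) gives

$$\begin{aligned}2\,\mathrm{D_{KL}}(Q\,\|\,P_{\theta^\star})&=\mathbb E\big[\log\det(I+K_t)+\|\psi^\star+\varepsilon\|_t^2-|\varepsilon|^2\big]\\&\le2\gamma_t+\|\phi\|_{\mathscr H}^2+\mathbb E\sum_{i\le t}\Big[\big((\psi^\star-\phi)(x_i)+\varepsilon_i\big)^2-\varepsilon_i^2\Big].\end{aligned}$$

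The cross terms have mean zero because $\varepsilon_i$ is independent of $x_i$. Taking the infimum over $\phi$ bounds the right side by $2\gamma_t+A_t$. ∎

### A.5 PROOF OF THEOREM 4.6

In a clean-action model, let $N_t$ count the clean actions among the first $t$ steps.

**Lemma A.1.** *The following hold in any clean-action model.*

*(a) If $\lambda J_t\ell_t>b^2(1+\kappa)$, then $x_\circ$ does not maximize $\mathrm{ETIG}_t+\lambda\,\mathrm{ELIG}_t$.*

*(b) Let $\psi^\star=ch+f$ with $f\in\mathscr H$. Along any sequence on which $J_t\gg1+N_t$ and $\xi_t\to0$, we have $m_t\to\theta^\star+c$.*

*Proof.* (a) The value at $x_\circ$ is $\frac12\log(1+b^2/J_t)\le b^2/(2J_t)$. Compare this with the last bound in (5).

(b) The clean actions form an identity block of $I+K_t$. So $J_t=1+b^2N_t+\|h\|_t^2$, and $B_t(h)=\|h\|_t^2/J_t\to1$. Also $|B_t(f)|\le\|f\|_{\mathscr H}/\sqrt{J_t}\to0$ by (2). ∎

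**Step 1: $D_t\to\infty$.** Fix $m$, and approximate $m$ continuous bumps of height one with disjoint supports. This gives $\phi_1,\dots,\phi_m\in\mathscr H$ with $\|\phi_j\|_\infty\ge1/2$ and $\sum_j\phi_j^2\le2$ everywhere. For any design, some $j$ has $\sum_{i\le t}\phi_j(x_i)^2\le2t/m$. By (4),

$$\ell_t\ge\frac{1/4}{\max_j\|\phi_j\|_{\mathscr H}^2+2t/m}.$$

Hence $\liminf_tD_t\ge m/8$ for every $m$.

**Step 2: the regressor.** Choose a nonincreasing sequence $\eta_t\to0$ with

$$\eta_t^2\gg\omega_t+\frac{\gamma_t+\log t}t+\frac1{\lambda_tD_t}.\tag{6}$$

This is possible because the right side tends to zero. Fix any $h_0\in C(\mathscr Z)$ and any integer $j_0$. By uniform continuity, there is $r_t\in(0,1]$ such that $|x-x'|\le r_t$ implies both $\varrho(x,x')\le t^{-3}$ and $|h_0(x)-h_0(x')|\le\eta_t$.

Let $v(z)=\sum_{j\ge j_0}4^{-j}\cos(L_jz)$. Choose the frequencies $L_j$ in turn, so large that:

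- $2\pi\sum_{j_0\le i<j}4^{-i}L_i/L_j\le4^{-j}/3$;
- $2\pi/L_j\le r_t$ for each of the finitely many $t$ with $4\eta_t>4^{-j-1}$.

On an interval of length $2\pi/L_j$, the $j$th term oscillates by $2\cdot4^{-j}$. The earlier terms together oscillate by at most $\frac13 4^{-j}$, and the later ones by at most $\frac23 4^{-j}$. So $v$ oscillates by at least $4^{-j}$.

For large $t$, take $j\ge j_0$ with $4^{-j-1}<4\eta_t\le4^{-j}$. Then $v$ oscillates by at least $4\eta_t$ on every interval of length $r_t$. Every $z\in[0,1]$ therefore has a partner $z'\in[0,1]$ with $|z-z'|\le r_t$ and $|v(z)-v(z')|\ge2\eta_t$.

Set $h(x)=h_0(x)+v(x^{(1)})$, where $x^{(1)}$ is the first coordinate. Such functions are dense, since $h_0$ and $j_0$ are arbitrary. For all large $t$, every $x\in\mathscr Z$ has a partner $x'\in\mathscr Z$ with

$$\varrho(x,x')\le t^{-3}\quad\text{and}\quad|h(x)-h(x')|\ge\eta_t.\tag{7}$$

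**Step 3: every weighted step adds precision.** Put $e_t=\eta_t^2/(16(1+\kappa))$. We claim there is $t_0$ such that, for $t\ge t_0$ and *any* design of size $t$, every maximizer $x$ of $\mathrm{ETIG}_t+\mu\lambda_t\mathrm{ELIG}_t$ satisfies

$$a_t(x)\ge e_t.\tag{8}$$

For large $t$ this holds at $x_\circ$, where $a_t=1$. Suppose instead that $x\in\mathscr Z$ and $a_t(x)<e_t$. Then $|h(x)-\hat g_t(x)|<\eta_t/4$. Take $x'$ from (7). For large $t$,

$$|\hat g_t(x)-\hat g_t(x')|\le G\sqrt t\;t^{-3}\le\eta_t/4.$$

Hence $|h(x')-\hat g_t(x')|\ge\eta_t/2$, and so $a_t(x')\ge4e_t$. Once $4e_t\le1$, moving from $x$ to $x'$ raises $2\,\mathrm{ETIG}_t$ by at least

$$\log\frac{J_t+4e_t}{J_t+e_t}\ge\frac{3e_t}{2+G^2t}\gg t^{-2}.$$

The same move changes $2\,\mathrm{ELIG}_t$ by at most $|\sigma_t^2(x)-\sigma_t^2(x')|\le2\sqrt\kappa\,t^{-3}$. The weights are bounded, so for large $t$ the action $x$ is not a maximizer. None of the thresholds on $t$ depends on the design, which proves the claim.

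**Step 4: conclusion.** By (3), (8) and the monotonicity of $e_t$,

$$J_t\ge(t-t_0-\omega_tt)\,e_t\ge te_t/2$$

for all $t$ beyond a nonrandom time. Thus $\lambda_tJ_t\ell_t\ge\lambda_tD_te_t/2\to\infty$ by (6), and Lemma A.1(a) proves part (a).

It follows that $N_t\le\omega_tt+O(1)$. By (6), $J_t\gg1+N_t$ and $J_t\gg\gamma_t+\log t$. Proposition 4.1 gives $\xi_t\to0$ almost surely, and Lemma A.1(b) proves part (b).

Finally, for large $t$,

$$R_t=\tfrac12\mathbb E\big[\log J_t+\theta^{\star2}-J_t(m_t-\theta^\star)^2\big]\le O(\log t)-\tfrac14te_t\,\mathbb E(m_t-\theta^\star)^2.$$

By Fatou's lemma, $\liminf_t\mathbb E(m_t-\theta^\star)^2\ge c^2$. Since $te_t\gg\omega_tt+\log t$, part (c) follows. ∎

### A.6 PROOF OF PROPOSITION 4.7

(a) The design is nonrandom, so the $B_t$ are fixed bounded linear functionals on $\mathscr S$. They tend to zero on the dense subspace $\mathscr H$, while $B_t(h)\to1$. Their norms must therefore be unbounded. By the uniform boundedness principle, $\sup_t|B_t(\psi^\star)|=\infty$ on a dense $G_\delta$ set. Since $\xi_t\to0$ almost surely, the claim follows.

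(b) The objective equals $\frac12\log J_t+\frac\lambda2\log\det(I+K_t)$. It is continuous and symmetric in the actions, so an optimal design exists. By (3), each of its actions $x_i$ maximizes the weighted gain computed from the other $t-1$. Write a subscript $-i$ for quantities computed from those others.

Let $w=(I+K_t)^{-1}g$. Block inversion and (8) give, for large $t$,

$$w_i=\frac{g(x_i)-\hat g_{-i}(x_i)}{1+\sigma_{-i}^2(x_i)},\qquad w_i^2=\frac{a_{-i}(x_i)}{1+\sigma_{-i}^2(x_i)}\ge\frac{e_{t-1}}{1+\kappa}.$$

Hence $J_t-1=w^\top(I+K_t)w\ge te_{t-1}/(1+\kappa)$.

If $x_i=x_\circ$, then $J_{-i}=J_t-1$, and so $J_{-i}\ell_{-i}\ge e_{t-1}D_{t-1}/(1+\kappa)\to\infty$. For large $t$ this contradicts Lemma A.1(a). Thus $N_t=0$ and $J_t\to\infty$. As in Lemma A.1(b), $B_t(\psi^\star)\to c$, and Proposition 4.1 gives $\mathbb E\xi_t^2\to0$. ∎

### A.7 PROOF OF THEOREM 4.8

Sufficiency is Theorem 4.2(a).

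For necessity, use the model of Section 5. There the scheduled ETIG steps are exactly the steps that select $x_\circ$, whatever $h$ is, so $N_t=n_t$. Let $\mathscr T$ be an infinite set of times along which $n_t/t\to0$. If the schedule has density zero, let $\mathscr T$ contain all times.

Let $M$ be the largest integer with $\binom M2\le t-n_t$. For large $t\in\mathscr T$, we have $M\le t$ and $M^2-1\ge t/2$. By (2), $\|h\|_t$ is nondecreasing in $t$. So (1) gives $J_t\ge h(t)^2\,t/12$.

Choose $h$ to decrease to zero so slowly that $h(t)^2\gg(n_t+\log t)/t$ along $\mathscr T$, and let $\psi^\star=h$. The design is nonrandom, so Proposition 4.1 gives $\xi_t\to0$ almost surely along $\mathscr T$. By Lemma A.1(b), the posterior converges along $\mathscr T$ to the point mass at $\theta^\star+1$. ∎

### A.8 PROOF OF THEOREM 4.9

Constants denoted $C$ depend only on the kernel and may change from line to line. Put $q=\lceil s\rceil-1$. We use three standard facts about Sobolev spaces.

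**(S1)** Divide $[0,1]^d$ into $m^d$ equal cubes $\mathscr Q$. There is a linear map $\Pi_m$ from $\mathscr H$ to the piecewise polynomials of degree at most $q$ on this grid, with

$$\sum_{\mathscr Q}\sup_{\mathscr Q}|\phi-\Pi_m\phi|^2\le Cm^{d-2s}\|\phi\|_{\mathscr H}^2.$$

This is the Bramble–Hilbert lemma for integer or fractional order (Dupont and Scott, 1980), combined with the Sobolev embedding, rescaled to each cube, and summed.

**(S2)** Every subcube of side $\epsilon\le1$ has a function $0\le\chi\le1$ supported in its interior, with $\max\chi=1$ and $\|\chi\|_{\mathscr H}^2\le C_0\epsilon^{d-2s}$. We may take $C_0\ge1$.

**(S3)** A trigonometric polynomial $p$ of period $2$ and degree at most $n$, with $n\ge1$, satisfies $\|p\|_{\mathscr H}\le Cn^s\sup_{\mathbb R^d}|p|$.

**Proof of part (a).** By Theorems 4.2(b) and 4.6, it suffices to show that $\gamma_t\le Ct^{d/2s}$ and $D_t\ge t^{d/2s}/C$.

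The nonzero eigenvalues $\tau_1\ge\tau_2\ge\cdots$ of $K_t$ are those of the quadratic form $\phi\mapsto\sum_i\phi(x_i)^2$ on $\mathscr H$. The null space of $\Pi_m$ has codimension at most $M=\binom{q+d}dm^d$. By (S1), the form restricted to this null space has trace at most $Ctm^{d-2s}$. Interlacing gives

$$M\tau_{2M}\le\sum_{j>M}\tau_j\le Ctm^{d-2s}.$$

Together with $\tau_1\le\kappa t$, this yields $\tau_j\le Ctj^{-2s/d}$ for all $j$. Therefore

$$2\gamma_t\le\int_0^\infty\log\big(1+Ctu^{-2s/d}\big)\,du\le Ct^{d/2s}.$$

Now take $m=\lceil t^{1/2s}\rceil$. Some grid cube has at most $tm^{-d}$ actions in its interior. By (4) and (S2),

$$\ell_t\ge\big(C_0m^{2s-d}+tm^{-d}\big)^{-1}\ge t^{d/2s-1}/C.\qquad∎$$

Part (b) needs a lower bound on the precision that holds for every design.

**Lemma A.2.** *Let $0<\beta<s$, and let $\Lambda$ be a sufficiently large power of two. The function*

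$$h(x)=\sum_{j\ge1}\Lambda^{-j\beta}\cos\big(2\pi\Lambda^jx^{(1)}\big)$$

*is $\beta$-smooth. There is $c_0>0$, independent of $b$, such that every design with sufficiently small $\ell_t$ satisfies*

$$\|h\|_t^2\ge c_0\,\ell_t^{-(2s-2\beta)/(2s-d)}.$$

*Proof.* Smoothness is immediate from the definition.

*A finite-dimensional fact.* The function $\cos(2\pi z^{(1)})$ and the polynomials of degree at most $q$ span a finite-dimensional space on the unit cube. On this space, $\|\nabla F\|_\infty\le C\|F\|_\infty$. So there is an integer $L$ such that $\max_{\mathscr Y}|F|\ge\|F\|_\infty/2$ whenever $\mathscr Y$ meets all $L^d$ grid subcubes. Because the cosine is not a polynomial, there is $\alpha>0$ with

$$\max_{z\in\mathscr Y}\big|\cos(2\pi z^{(1)})-p(z)\big|\ge\alpha\tag{9}$$

for every such $\mathscr Y$ and every polynomial $p$ of degree at most $q$.

*Choice of scale.* Let $j$ be the largest integer for which $\epsilon=\Lambda^{-j}$ satisfies $C_0(\epsilon/L)^{d-2s}\le1/(2\ell_t)$. For small $\ell_t$ we have $j\ge1$. Apply (4) to the bumps in (S2). It shows that each grid cube of side $\epsilon/L$ has at least $1/(2\ell_t)\ge\epsilon^{d-2s}$ actions in its interior, counted with multiplicity.

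From each such cube, pick an interior action that minimizes $|h-\hat h_t|$, and call the resulting set $\mathscr Y$. By (2),

$$\sum_{z\in\mathscr Y}\big(h(z)-\hat h_t(z)\big)^2\le\epsilon^{2s-d}\|h\|_t^2.\tag{10}$$

*Isolating one frequency.* Split $h=h_<+h_j+h_>$ into the terms before, at and after index $j$. By summing geometric series and using (S3),

$$\|h_>\|_\infty\le\frac{\epsilon^\beta}{\Lambda^\beta-1},\qquad \|h_<\|_{\mathscr H}\le\frac{C\epsilon^{\beta-s}}{\Lambda^{s-\beta}-1}.$$

Let $F=\hat h_t-h_<$ and $m=1/\epsilon$. Then

$$h_j-\Pi_mF=(h-\hat h_t)+(F-\Pi_mF)-h_>.$$

On each grid cube $\mathscr Q$ of side $\epsilon$, the term $h_j$ is $\epsilon^\beta$ times a rescaled copy of the cosine in (9). Take $\Lambda$ so large that $\|h_>\|_\infty\le\alpha\epsilon^\beta/2$. Then

$$\tfrac12\alpha\epsilon^\beta\le\max_{\mathscr Y\cap\mathscr Q}|h-\hat h_t|+\sup_{\mathscr Q}|F-\Pi_mF|.$$

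Square this inequality and sum over the $\epsilon^{-d}$ cubes. Using (10), (S1) and $\|\hat h_t\|_{\mathscr H}\le\|h\|_t$, we get

$$\alpha^2\epsilon^{2\beta-2s}\le C\big(\|h\|_t^2+\|h_<\|_{\mathscr H}^2\big).$$

Neither $\alpha$ nor $C$ depends on $\Lambda$. For large $\Lambda$, the term $C\|h_<\|_{\mathscr H}^2$ is thus at most half of the left side, and $\|h\|_t^2\ge\alpha^2\epsilon^{2\beta-2s}/(2C)$. The maximality of $j$ gives $\epsilon^{2s-d}<2C_0(\Lambda L)^{2s-d}\ell_t$, which completes the proof. ∎

**Proof of part (b).** Sum the acquisition values of the first $t$ chosen actions. By (3), (5) and the monotonicity of $J_t$ and $\ell_t$,

$$\tfrac12\log(1+G^2t)+\lambda\gamma_t\ \ge\ t\max\Big\{\frac{\delta}{2(1+\delta)J_t},\ \frac{\lambda\ell_t}{2(1+\kappa)}\Big\}.$$

Hence both $1/J_t$ and $\ell_t$ are $O(t^{d/2s-1})$. The design is nonrandom, so $\xi_t\to0$ almost surely.

Let $\psi^\star$ be $\beta$-smooth with $\beta>d/2$. We may assume $\beta<s$. Truncating its expansion at $2^j\approx t^{1/2s}$ and using (S3) gives $A_t=O(t^{1-\beta/s})$. Then

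$$B_t(\psi^\star)^2\le A_t/J_t=O\big(t^{(d/2-\beta)/s}\big)\to0,$$

and the learner is consistent.

Now let $0<\beta\le d/2$, and take $h$ from Lemma A.2. Since $\ell_t\to0$, for large $t$ we have

$$J_t\ell_t\ge c_0\,\ell_t^{(2\beta-d)/(2s-d)}.$$

If $\beta<d/2$, the right side diverges for every $b$ and $\lambda$. If $\beta=d/2$, it equals $c_0$, and we choose $b^2<\lambda c_0/(1+\kappa)$. In both cases Lemma A.1(a) gives $N_t=O(1)$. By Lemma A.1(b), the posterior under $\psi^\star=h$ converges almost surely to the point mass at $\theta^\star+1$. ∎
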